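# Learning curves on optimal datasets: How much of the renormalized noise can be designed away

Claude

*Autonomous unpublished manuscript*

## Abstract

The renormalized neural tangent kernel (NTK) of Cohen, Malka and Ringel cuts the Taylor series of a kernel at order $r$ and treats the sum $\sigma_r^2$ of the remaining coefficients as noise. For uniformly random inputs, this noise sets the error on every harmonic that the network can learn. We determine how far it can be lowered by choosing the training inputs. We assume exact labels, a uniform test distribution on $S^{d-1}$, and a target of unknown orientation.

First, an equivalence-kernel formula bounds the performance of every dataset, at finite size $N$ and dimension $d$. Second, this bound is asymptotically attained when $d\to\infty$ with $d^{r+\delta}\le N\le d^{r+1-\delta}$, for any fixed dot-product kernel whose Taylor coefficients have no gaps within a parity class. If the coefficients are non-increasing from order $r+2$ on, the best error on degree $l\le r$ is the random-data formula with the cut moved from $r$ to $2r+1-l$. For the ridgeless NTK of a one-hidden-layer ReLU network with biases, the resulting gain in error tends to exactly $2$ as $r\to\infty$ at fixed $l$.

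## I. Introduction

Infinitely wide networks trained on the square loss predict, on average over initializations, like Gaussian process regression (GPR) with the NTK [1]. For fully connected networks on the hypersphere, this kernel has the form $K(x\cdot x')=\sum_q b_q(x\cdot x')^q$.

Cohen, Malka and Ringel [2] computed its learning curves with a renormalization step. They dropped the terms with $q>r$, added $\sigma_r^2=\sum_{q>r}b_q$ to the regulator $\sigma^2$, and expanded around the equivalence kernel (EK). Their truncation calls for $N\ll d^{r+1}$ and their expansion for $N\gg d^r$. In this window, the predicted error on a unit harmonic of degree $l\le r$ with eigenvalue $\lambda_l$ is

$$
\mathcal E_l^{\rm EK}\simeq\left(\frac{\sigma^2+\sigma_r^2}{N\lambda_l}\right)^2. \tag{1}
$$

The noise $\sigma_r^2$ does not come from the labels, which are exact. About $d^l$ labels already determine the target. One may therefore hope that carefully placed inputs cancel the high Taylor orders and beat Eq. (1) by a large factor.

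In this work we find exactly how much can be cancelled. Suppose that the inputs are chosen without knowing the orientation of the target, that the $b_q$ are positive and non-increasing, and that $d^{r+\delta}\le N\le d^{r+1-\delta}$. We prove that, as $d\to\infty$,

$$
\inf_{|D|=N}\mathcal E_l(D)=(1+o(1))\left(\frac{\sigma^2+\sigma_{2r+1-l}^2}{N\lambda_l}\right)^2. \tag{2}
$$

Thus the orders $r<q\le 2r+1-l$ can be removed from the noise, and no part of the higher orders can. For non-monotone coefficients, the numerator is replaced by the value of a variational problem that involves neither $d$ nor $N$.

Section II reviews earlier work and Section III fixes notation. Section IV proves the lower bound, and Section V constructs datasets that attain it. Section VI applies the results to ReLU networks, and Section VII discusses their scope. Two lemmas are proved in the appendices.

## II. Prior works

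For independent uniform inputs, Ghorbani et al. [3] proved that the high-degree part of the kernel acts as a ridge. Xiao et al. [4] treated the transitions $N\asymp d^r$. Misiakiewicz and Saeed [5] obtained a deterministic equivalent with small relative error, which under their assumptions reduces to Eq. (1) in our window. The renormalization viewpoint was developed further in [6]. These works all concern independently sampled data.

For arbitrary inputs, the classical bound of Micchelli and Wahba [7] averages over targets drawn from the prior. It also holds for general linear measurements, which can recover all low harmonics exactly, so it cannot detect the error in Eq. (2). Optimal orders for quadrature on a sphere of fixed dimension are discussed in [8].

The closest antecedent of our lower bound is Vybíral's strengthening of the Schur product theorem [9], with its tracial proof by Khare [10]. It gives lower bounds for integration when the kernel is a sum of squares [11]. We use the same trace–rank idea, extended to vector-valued weights so as to reach degrees $l>0$. Applied term by term, it accounts for only one parity class of the Taylor tail. We recover the other class using Clifford matrices, a representation of inner products familiar from Tsirelson's work [12].

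The number $2r+1$ is the strength that the Delsarte–Goethals–Seidel bound [13] allows for spherical designs with $O(d^r)$ points. Kuperberg [14] built cubature rules from error-correcting codes, and Dillon [15] obtained signed designs of this size. We also need control of all higher degrees. The sampling lemma that provides it is assembled from randomized orthogonal arrays [16], BCH sample spaces [17], and the Cayley graphs without short odd cycles of Alon and Alon–Kahale [18].

## III. Theoretical background

### A. Kernels and harmonics

Let $d\ge3$, and let $\mu$ be the uniform probability measure on $S^{d-1}$. We take $b_q\ge0$ with $\sum_q b_q<\infty$. In limits, the $b_q$ and $\sigma^2\ge0$ do not depend on $d$. The renormalized kernel at scale $R$ is $K^{(R)}(t)=\sum_{q\le R}b_qt^q$.

The harmonics $Y_{lm}$ of degree $l$ span a space $H_l$ of dimension $\deg(l)\sim d^l/l!$. On this space, $K$ and $K^{(R)}$ have eigenvalues $\lambda_l$ and $\lambda_l^{(R)}$. Put

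$$
y_l(x)=\deg(l)^{-1/2}\,(Y_{lm}(x))_m .
$$

This is a unit vector, and $y_l(x)\cdot y_l(x')=P_l(x\cdot x')$, where $P_l$ is the Gegenbauer polynomial with $P_l(1)=1$. By the three-term recurrence, $t^l$ is a convex combination of $P_0,\dots,P_l$ in which $P_l$ has weight

$$
\gamma_l=\prod_{j=0}^{l-1}\frac{j+d-2}{2j+d-2}.
$$

As $d\to\infty$ we have $\gamma_l\to1$, and hence $P_l(t)\to t^l$ uniformly on $[-1,1]$.

For the inner product $t$ of two independent uniform points, $\mathbb E P_k(t)^2=1/\deg(k)$ and $\mathbb E t^{2j}\le(2j-1)!!\,d^{-j}$. Cauchy–Schwarz then gives, for every $k\ge l$,

$$
0\le\lambda_k-\lambda_k^{(R)}=\mathbb E\big[(K-K^{(R)})P_k\big]\le\tau:=\sigma_R^2\sqrt{\frac{(2R+1)!!}{d^{R+1}\deg(l)}}. \tag{3}
$$

Taking $R=l$ shows that $\lambda_l\sim b_l/\deg(l)$ when $b_l>0$. Taking $R=2r+1-l$ gives $\tau=O(d^{-r-1})$.

### B. Datasets and expected error

A dataset is any list $D=(x_1,\dots,x_N)$ of points on the sphere. With $+$ denoting the pseudo-inverse, the GPR prediction for a target $g$ is

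$$
g^*(x)=\sum_{i,j}K(x\cdot x_i)\,[(K(D)+\sigma^2I)^+]_{ij}\,g(x_j).
$$

We apply this map componentwise to $y_l$. Using the inner product of $L^2(\mu)$, define

$$
\mathcal E_l(D)=\|y_l-y_l^*\|^2,\qquad L_l(D)=\langle y_l,y_l^*\rangle .
$$

The second quantity is the learnability of [19], averaged over $H_l$.

Let $g$ be a polynomial whose projection on $H_l$ has squared norm $w_l^2$. By Schur orthogonality, its error averaged over all rotations of $g$ is $\sum_l w_l^2\,\mathcal E_l(D)$. Equivalently, we may fix $g$ and rotate $D$. Minimizing over $D$ therefore gives the best fixed-target learning curve among all rotation-invariant ensembles of datasets.

The prediction map has rank at most $N$, so $\mathcal E_l(D)\ge1-N/\deg(l)$. Degrees $l>r$ thus cannot be learned from any dataset of size $o(d^{r+1})$, and we concentrate on $l\le r$.

### C. A variational formula

Let $\phi(x)=(\sqrt{b_q}\,x^{\otimes q})_{q\ge0}$ be the feature map. Let $G$ be the posterior covariance of the Gaussian process, viewed as an operator on $L^2(\mu)$. Completing the square gives, for vector-valued $f$,

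$$
\langle f,Gf\rangle=\min_{\beta_1,\dots,\beta_N}\Big\|\int f\otimes\phi\,d\mu-\sum_i\beta_i\otimes\phi(x_i)\Big\|^2+\sigma^2\sum_i|\beta_i|^2. \tag{4}
$$

In particular, $G$ decreases when points are added or $\sigma^2$ is lowered. If $\lambda_l>0$, then $y_l-y_l^*=Gy_l/\lambda_l$. Writing $v_l(D)=\langle y_l,Gy_l\rangle$, we obtain

$$
1-L_l=\frac{v_l}{\lambda_l}\ge0,\qquad \mathcal E_l=\frac{\|Gy_l\|^2}{\lambda_l^2}\ge(1-L_l)^2. \tag{5}
$$

## IV. A lower bound for arbitrary datasets

### A. The renormalized EK as a bound

Fix $R\ge l$ and put $T=K-K^{(R)}$. A *cluster* is a finite list $C=(e_1,\dots,e_n)$ of unit vectors in any dimension. Choose vectors $a_i$ with $a_i\cdot a_j=(e_i\cdot e_j)^l$, and define the noise of the cluster by

$$
s_{l,R}(C)=n\min\Big\{\sum_{i,j}\big[T(e_i\cdot e_j)+\sigma^2\delta_{ij}\big]\,\beta_i\cdot\beta_j\ :\ \sum_i\beta_i\cdot a_i=1\Big\}. \tag{6}
$$

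Projecting the $\beta_i$ onto the span of the $a_j$ preserves the constraint and does not increase the objective. The value is therefore independent of the choice of the $a_i$, and some minimizer has the form $\beta_i=\sum_jW_{ij}a_j$. We set

$$
s_{l,R}=\inf_C s_{l,R}(C).
$$

**Theorem 1.** *Let $b_l>0$ and $R\ge l$. For every $d\ge3$ and every dataset $D$ of $N$ points,*

$$
L_l(D)\le\frac{\lambda_l}{\lambda_l^{(R)}+\gamma_l\,s_{l,R}/N},\qquad \mathcal E_l(D)\ge(1-L_l(D))^2. \tag{7}
$$

*Proof.* The second inequality is part of Eq. (5). For the first, split $\phi=(\phi_\le,\phi_>)$ at order $R$. Regard $D$ itself as a cluster, and put

$$
\kappa=\gamma_l\,s_{l,R}(D)/N,\qquad \alpha=\sum_i\beta_i\cdot y_l(x_i).
$$

The kernel $t^l-\gamma_lP_l(t)$ is positive semidefinite. We may therefore take $a_i=(\sqrt{\gamma_l}\,y_l(x_i),a_i')$ in Eq. (6), for suitable $a_i'$. By homogeneity,

$$
\Big\|\sum_i\beta_i\otimes\phi_>(x_i)\Big\|^2+\sigma^2\sum_i|\beta_i|^2\ge\kappa\alpha^2. \tag{8}
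$$

The vector $\int y_l\otimes\phi_\le\,d\mu$ has squared norm $\lambda_l^{(R)}$. Cauchy–Schwarz against it gives, for any $f$ with values in $\mathbb R^{\deg(l)}$,

$$
\Big\|\int f\otimes\phi_\le\,d\mu-\sum_i\beta_i\otimes\phi_\le(x_i)\Big\|^2\ge\lambda_l^{(R)}\big(\langle f,y_l\rangle-\alpha\big)^2. \tag{9}
$$

Expand the square in Eq. (4) for $f=y_l$. Bound its quadratic part by Eq. (8) and by Eq. (9) with $f=0$. This gives

$$
v_l\ge\min_\alpha\big[\lambda_l-2\lambda_l\alpha+(\lambda_l^{(R)}+\kappa)\alpha^2\big]=\lambda_l-\frac{\lambda_l^2}{\lambda_l^{(R)}+\kappa}.
$$

Now use Eq. (5) and $s_{l,R}(D)\ge s_{l,R}$. ∎

We record a variant for later use. Suppose that the components of $f$ contain only degrees $k\ge l$. Then $\|\int f\otimes\phi_>\,d\mu\|\le\sqrt\tau\,\|f\|$ by Eq. (3). Remove this term from Eq. (4) by the triangle inequality, apply Eqs. (8) and (9), and minimize over $\alpha$. The result is

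$$
\sqrt{N\langle f,Gf\rangle}\ge\sqrt{\tilde s_l}\,|\langle f,y_l\rangle|-\sqrt{N\tau}\,\|f\|,\qquad \tilde s_l:=\frac{N\kappa\,\lambda_l^{(R)}}{\kappa+\lambda_l^{(R)}}. \tag{10}
$$

### B. Evaluating the noise

**Theorem 2.** *Let $R\ge l$, put $p=R+1$, and suppose that $p-l$ is even. Then*

$$
\sum_{j\ge0}\big[b_{p+2j}+\min(b_{p+2j},b_{p+2j+1})\big]\ \le\ s_{l,R}-\sigma^2\ \le\ \min\Big(\sigma_R^2,\ 2\sum_{j\ge0}b_{p+2j}\Big). \tag{11}
$$

*In particular:*

- *If $b_{p+2j+1}\le b_{p+2j}$ for all $j\ge0$, then $s_{l,R}=\sigma^2+\sigma_R^2$, attained by a single point.*
- *If $b_{p+2j+1}\ge b_{p+2j}$ for all $j\ge0$, then $s_{l,R}=\sigma^2+2\sum_jb_{p+2j}$, attained by an antipodal pair.*

*Proof.* A single point has noise $\sigma^2+T(1)$. The pair $(e,-e)$ with $\beta_i=a_i/2$ gives $\sigma^2+T(1)+(-1)^lT(-1)$. These are the two upper bounds.

For the lower bound, take any cluster and any admissible $\beta_i$, and write $t_{ij}=e_i\cdot e_j$. Let $\Pi_1,\dots,\Pi_n$ be orthogonal projections of a common rank $h$, and put $M_{ij}=\operatorname{tr}(\Pi_i\Pi_j)/h$. The matrix

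$$
A=\sum_i(\beta_ia_i^{\mathsf T})\otimes\Pi_i
$$

has trace $h$, rank at most $nh$, and squared Frobenius norm $h\sum_{i,j}t_{ij}^lM_{ij}\,\beta_i\cdot\beta_j$. Since $(\operatorname{tr}A)^2\le\operatorname{rank}(A)\,\|A\|_F^2$,

$$
n\sum_{i,j}t_{ij}^l\,M_{ij}\;\beta_i\cdot\beta_j\ge1. \tag{12}
$$

Projecting onto $e_i^{\otimes k}$ gives $M_{ij}=t_{ij}^{2k}$.

Next choose real symmetric traceless matrices $\Gamma_u$, one for each coordinate, with $\Gamma_u\Gamma_{u'}+\Gamma_{u'}\Gamma_u=2\delta_{uu'}I$. Jordan–Wigner products of the two real Pauli matrices have these properties. Each matrix $(I+e_i\cdot\Gamma)/2$ is a projection onto half the dimensions, and these projections give $M_{ij}=(1+t_{ij})/2$. Tensoring the two families gives $M_{ij}=t_{ij}^{2k}(1+t_{ij})/2$.

For $q=p+2j$, put $c=\min(b_q,b_{q+1})$ and write

$$
b_qt^q+b_{q+1}t^{q+1}=(b_q-c)\,t^q+2c\,t^q\,\frac{1+t}2+(b_{q+1}-c)\,t^{q+1}.
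$$

As $q-l$ is even, Eq. (12) shows that the first two terms contribute at least $b_q+c$ to Eq. (6). The third term is a positive semidefinite kernel, so its contribution is nonnegative. Finally, $n\sum_i|\beta_i|^2\ge1$ by Cauchy–Schwarz, which accounts for $\sigma^2$. Summing over $j$ completes the proof. ∎

## V. Datasets that attain the bound

We say that $K$ has *no gaps* if $b_q=0$ implies $b_{q+2}=0$. This holds, for instance, when all coefficients are positive. Fix an integer $r\ge0$, let $\mathcal L=\{l\le r:b_l>0\}$, and abbreviate

$$
s_l(C)=s_{l,2r+1-l}(C),\qquad s_l=s_{l,2r+1-l}.
$$

The cut $R=2r+1-l$ satisfies the parity condition of Theorem 2.

**Theorem 3.** *Suppose that $K$ has no gaps. Fix $\delta>0$, and let $d\to\infty$ with $d^{r+\delta}\le N\le d^{r+1-\delta}$. For every $l\in\mathcal L$,*

$$
(N\lambda_l)^2\inf_{|D|=N}\mathcal E_l(D)\longrightarrow s_l^2. \tag{13}
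$$

*If $b_q$ is also non-increasing for $q\ge r+2$, then $s_l=\sigma^2+\sigma^2_{2r+1-l}$, and a single sequence of datasets attains the limit for all $l\in\mathcal L$.*

The construction uses two lemmas. The first provides a correlated sample that nearly integrates polynomials of degree $2r+1$, and is almost as good as an independent sample on all other functions.

**Lemma 1** (App. A). *Fix $r$ and $\epsilon>0$. For every $d'$, there are jointly distributed vectors $Z_1,\dots,Z_{n_1}$, each standard Gaussian in $\mathbb R^{d'}$, with $n_1\le C_{r,\epsilon}\,d'^{\,r}$, such that*

$$
\mathbb E\Big\|\frac1{n_1}\sum_iF(Z_i)-\mathbb EF\Big\|^2\le\frac{1+\epsilon}{n_1}\,\mathbb E\|F\|^2
$$

*for every square-integrable $F$ with values in a Hilbert space. If $F$ is a polynomial of degree at most $2r+1$, then $1+\epsilon$ may be replaced by $\epsilon$.*

The second excludes poorly determined directions, which could make the error larger than the squared bias.

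**Lemma 2** (App. B). *In the setting of Theorem 3, let $M=\lfloor d^{\delta/2}\rfloor$ and $N/2\le Mn\le N$. Let $D_1,\dots,D_M$ be independent copies of an $O(d)$-invariant random dataset of $n$ points. Suppose that $\mathbb Ev_k(D_1)<c/n$ for all $k\in\mathcal L$, with $c$ fixed. With probability tending to one, their union satisfies $\|G\|\le\Lambda/N$, where $\Lambda$ depends only on $c$, $r$ and $\delta$.*

*Proof of Theorem 3.* For $R=2r+1-l$ we have $N(\lambda_l-\lambda_l^{(R)})\to0$, $N\lambda_l\to\infty$ and $\gamma_l\to1$. Theorem 1 therefore gives

$$
N\lambda_l\sqrt{\mathcal E_l(D)}\ge s_l-o(1)
$$

uniformly in $D$. We prove the upper bound in four steps.

**Step 1: From a cluster to a block.** Fix a cluster $C=(e_1,\dots,e_n)$ in $\mathbb R^n$ and $\epsilon>0$. For large $d$, we construct an invariant random dataset of size $n_0=O(d^r)$, called a block. Any union $D$ of independent blocks will satisfy

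$$
|D|\;\mathbb Ev_l(D)\le s_l(C)+\epsilon\qquad(l\in\mathcal L). \tag{14}
$$

A Gaussian $d\times n$ matrix $Z$ defines points $x_i=Ze_i/|Ze_i|$. Their inner products tend to $e_i\cdot e_j$ in probability. Fix $l$, let $W$ give the minimizer in Eq. (6), and put

$$
B_i(Z)=\sum_jW_{ij}\,y_l(x_j),\qquad \Psi(Z)=\sum_iB_i(Z)\otimes\phi(x_i).
$$

Rotation invariance gives $\mathbb E[y_l(x_j)\mid x_i]=\mathbb E[P_l(x_i\cdot x_j)]\,y_l(x_i)$. Hence

$$
\mathbb E\Psi=\omega\int y_l\otimes\phi\,d\mu,\qquad \omega=\sum_{i,j}W_{ij}\,\mathbb EP_l(x_i\cdot x_j)\to1.
$$

Split $\Psi=(\Psi_\le,\Psi_>)$ at order $R=2r+1-l$. By bounded convergence,

$$
\mathbb E\|\Psi_>\|^2+\sigma^2\sum_i\mathbb E|B_i|^2\longrightarrow s_l(C)/n. \tag{15}
$$

Extend $y_l$ as a homogeneous polynomial, and replace each $x_i$ in $\Psi_\le$ by $Ze_i/\sqrt d$. This produces a polynomial $\tilde\Psi(Z)$ of degree at most $l+R=2r+1$. The replacement multiplies each of finitely many bounded terms by a scalar that tends to $1$ in $L^2$. Thus $\mathbb E\|\Psi_\le-\tilde\Psi\|^2\to0$, and $\mathbb E\|\tilde\Psi\|^2$ stays bounded.

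Apply Lemma 1 with $d'=dn$ and accuracy $\epsilon'$. Multiply all $n_1$ matrices by one independent Haar orthogonal matrix, which preserves the conclusions of the lemma. The block consists of the resulting $n_0=nn_1$ points. Treating $\tilde\Psi$ and $\Psi-\tilde\Psi$ separately, we get

$$
n_1\,\mathbb E\Big\|\frac1{n_1}\sum_i\Psi(Z_i)-\mathbb E\Psi\Big\|^2\le\mathbb E\|\Psi_>\|^2+O(\sqrt{\epsilon'})+o(1).
$$

In a union of $J$ blocks, give the point $x_i(Z)$ the weight $B_i(Z)/(Jn_1\omega)$ in Eq. (4). The errors of different blocks are independent and centered. Equation (15) now gives Eq. (14) when $\epsilon'$ is small enough. The block does not depend on $l$.

**Step 2: Choosing the dataset.** Fix weights $\theta_k\in(0,1]$ for $k\in\mathcal L$, and put

$$
S=\inf_C\sum_k\theta_ks_k(C).
$$

Take $\epsilon<1$ and a cluster within $\epsilon$ of this infimum. Form $M=\lfloor d^{\delta/2}\rfloor$ groups, each of $\lfloor N/(Mn_0)\rfloor$ independent blocks. This uses $N-o(N)$ points. Add arbitrary points to reach $N$, which can only decrease $G$.

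By Eq. (14), Lemma 2 applies to the groups with $c=(S+1)/\min_k\theta_k+2$. Equation (14) also gives

$$
\mathbb E\sum_k\theta_kNv_k\le S+(r+2)\epsilon+o(1).
$$

This sum is nonnegative, so we may condition on the event in Lemma 2. For large $d$, we obtain a dataset $D$ with

$$
\sum_k\theta_kNv_k(D)\le S+(r+3)\epsilon,\qquad \|G\|\le\Lambda/N. \tag{16}
$$

The constant $\Lambda$ does not depend on $\epsilon$.

**Step 3: From the bias to the error.** Equation (10), applied at degree $k$ with $f=y_k$, shows that $\tilde s_k$ is bounded and that $Nv_k-\tilde s_k\ge-o(1)$. Since $N\lambda_k^{(R)}\to\infty$, boundedness also gives $\tilde s_k=s_k(D)-o(1)$.

The dataset $D$ is itself a cluster, so $\sum_k\theta_ks_k(D)\ge S$. Comparing with Eq. (16), we find

$$
Nv_l-\tilde s_l\le(r+3)\epsilon/\theta_l+o(1). \tag{17}
$$

Let $\Pi$ project onto degrees at least $l$. Work on $\mathbb R^{\deg(l)}$-valued functions in the range of $\Pi$. Squaring Eq. (10) shows that

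$$
E=N\,\Pi G\Pi-\tilde s_l\,|y_l\rangle\langle y_l|+\zeta I\succeq0,\qquad \zeta=2\sqrt{\tilde s_lN\tau}\to0.
$$

Also $\|E\|\le\Lambda+\zeta$, and positivity gives $\|Ey_l\|^2\le\|E\|\,\langle y_l,Ey_l\rangle$. The last factor equals $Nv_l-\tilde s_l+\zeta$, which Eq. (17) controls.

The remaining degrees contribute

$$
\|(I-\Pi)Gy_l\|^2\le\frac{\sum_{k<l}\deg(k)}{\deg(l)}\,\|G\|^2=o(N^{-2}).
$$

Combining these estimates,

$$
N\lambda_l\sqrt{\mathcal E_l(D)}=N\|Gy_l\|\le s_l(D)+\sqrt{\Lambda(r+3)\epsilon/\theta_l}+o(1). \tag{18}
$$

**Step 4: Choosing the weights.** By Eq. (16) and Step 3,

$$
\sum_k\theta_ks_k(D)\le S+(r+3)\epsilon+o(1).
$$

Take $\theta_l=1$ and all other weights equal to $\theta$. Every cluster has finite noise, so $S\to s_l$ as $\theta\to0$. In Eq. (18), let $d\to\infty$, then $\epsilon\to0$, then $\theta\to0$. This proves Eq. (13).

For non-increasing coefficients, Theorem 2 shows that a single point minimizes every $s_k(C)$. Take all $\theta_k=1$, so that $S=\sum_ks_k$. Since $s_k(D)\ge s_k$ for each $k$, we get $s_l(D)\le s_l+(r+3)\epsilon+o(1)$ for all $l$ at once. Letting $\epsilon$ tend to zero slowly with $d$ gives the required sequence. ∎

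## VI. Application to ReLU networks

Set $\sigma^2=0$. When $s_l>0$, Theorem 3 says that the ratio of Eq. (1) to the best possible error converges to

$$
\mathcal G_{l,r}=(\sigma_r^2/s_l)^2.
$$

**Corollary.** *Suppose that all $b_q>0$ and $b_q\sim Cq^{-1-\nu}$, with $C,\nu>0$. For fixed $l$, $\mathcal G_{l,r}\to4^\nu$ as $r\to\infty$.*

*Proof.* Since $b_{q+1}/b_q\to1$, both sides of Eq. (11) are asymptotic to $\sigma_R^2\sim CR^{-\nu}/\nu$. Put $R=2r+1-l$. ∎

Consider the one-hidden-layer ReLU networks whose hyper-parameters are optimized in [2]. Up to a positive factor and a nonnegative additive constant, their NTK is

$$
K(t)=\frac1\pi\Big[\sqrt{1-z^2}+2z(\pi-\arccos z)\Big],\qquad z=1-\rho+\rho t.
$$

Here $\rho$ is the fraction of the pre-activation variance that comes from the weights. We hold it fixed as $d$ grows.

With biases, $0<\rho<1$. The series in $z$ has nonnegative coefficients, infinitely many of them positive, so all $b_q>0$. The only singularity on the unit circle is at $t=1$. Near it, $K=u(t)+w(t)\sqrt{1-t}$ with $u,w$ analytic and $w(1)<0$. Singularity analysis [20, Ch. VI] gives

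$$
b_q=Cq^{-3/2}\big(1+C'/q+O(q^{-2})\big).
$$

The coefficients are therefore eventually decreasing. Equation (2) holds for all sufficiently large $r$, and

$$
\lim_{r\to\infty}\mathcal G_{l,r}=2
$$

for every such $\rho$. In this limit, an optimal dataset is worth $\sqrt2$ times as many random points.

Without biases, $\rho=1$. Then $K(t)=\frac1\pi+t+\frac{3}{2\pi}t^2+\frac5{24\pi}t^4+\cdots$, with all even coefficients positive and $b_q=0$ for odd $q\ge3$. Theorem 2 gives $s_l=\sigma^2_{2r+1-l}$ for every even $l\le r$.

For a quadratic target, $\mathcal G_{2,2}=1$, so Eq. (1) is already optimal between $d^2$ and $d^3$. In the next window,

$$
\mathcal G_{2,3}=\left(\frac{24\pi-60}{24\pi-65}\right)^2\approx2.19.
$$

For a linear target, the second case of Theorem 2 applies and $s_1=0$. Antipodal pairs remove the noise entirely. Equation (2) thus needs some hypothesis on the coefficients, whereas Eq. (13) covers this case too.

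## VII. Discussion and Outlook

For positive non-increasing coefficients, the renormalized noise of [2] has two parts. The orders between $r+1$ and $2r+1-l$ enter because the inputs are independent, and correlated inputs remove them. The higher orders act at full strength on every dataset. For a power-law tail, dataset design therefore changes the constant in the learning curve and leaves its scaling with $N$ and $d$ intact.

The average over orientations is essential. For $\sigma^2=0$, $b_1>0$ and $g(x)=\sqrt d\,w\cdot x$ with $|w|=1$, the two inputs $\pm w$ give a limiting error of $(1-b_1/\sum_{q\text{ odd}}b_q)^2<1$. Two inputs chosen without knowing $w$ give an average error of at least $1-2/d$.

We have not determined the optimum for label-dependent selection, at the transitions $N\asymp d^r$, or in fixed dimension. Theorem 1 still applies in the last two settings. The constants in our construction are large, so finding practical datasets that approach the bound also remains open.

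## Appendix A: Proof of Lemma 1

We use two standard facts about a field $\mathbb F_Q$ of characteristic two [21, Ch. 9]. Write $V_j(a)=(a,a^3,\dots,a^{2j-1})$.

- **BCH bound.** Any $2j$ or fewer vectors $V_j(a)$, with distinct nonzero $a$, are linearly independent over $\mathbb F_2$.
- **Weil–Carlitz–Uchiyama bound.** A polynomial $f$ of odd degree $k$ satisfies $\big|\sum_a(-1)^{\operatorname{Tr}f(a)}\big|\le(k-1)\sqrt Q$.

### 1. Random parity checks

Given $J$, we construct random vectors $h_1,\dots,h_J$ in an $\mathbb F_2$-vector space with $n_1=O(J^r)$ elements. They will satisfy, for every $U\subseteq\{1,\dots,J\}$,

$$
\mathbb P\Big(\sum_{j\in U}h_j=0\Big)\ \begin{cases}=0,&1\le|U|\le2r+1,\\ \le(1+\epsilon)/n_1,&|U|\ge2r+2.\end{cases} \tag{A1}
$$

Let $Q_0$ be a large power of two, depending only on $r$ and $\epsilon$. Let $Q$ be the least power of two exceeding $\max(10J,Q_0)$. We take $h_j=(h_j',h_j'')\in\mathbb F_Q^r\times\mathbb F_{Q_0}^{2r+1}$, with the two families independent. Thus $n_1=Q^rQ_0^{2r+1}$. Write $w=|U|$.

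**The first component.** Put $h_j'=V_r(a_j)$, where the $a_j$ are sampled without replacement from the $Q'=Q-1$ nonzero elements. For $r=0$ this component is empty. By the BCH bound, the sum over $U$ is nonzero when $1\le w\le2r$.

A nontrivial character of $\mathbb F_Q^r$, evaluated at $V_r(a)$, gives signs $\chi(a)$ with $|\sum_{a\ne0}\chi(a)|\le4r\sqrt{Q'}$. On the circle $|z|=\sqrt{w/Q'}$, the inequality $1+u\le e^u$ applied to $|1+\chi(a)z|^2$ gives

$$
\Big|\prod_{a\ne0}(1+\chi(a)z)\Big|\le e^{4r\sqrt w+w/2}.
$$

The coefficient of $z^w$ in this product is $\binom{Q'}w\,\mathbb E\prod_{j\in U}\chi(a_j)$. Cauchy's estimate and $\binom{Q'}w\ge(Q'/w)^w$ give

$$
\Big|\mathbb E\prod_{j\in U}\chi(a_j)\Big|\le(ew/Q')^{w/2}e^{4r\sqrt w}.
$$

For $2r+2\le w\le Q'/10$, the right side is at most

$$
Q'^{-r-1}(ew)^{r+1}(e/10)^{w/2-r-1}e^{4r\sqrt w}=O_r(Q^{-r-1}),
$$

uniformly in $w$. Fourier inversion yields

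$$
\mathbb P\Big(\sum_{j\in U}h_j'=0\Big)\le Q^{-r}\big(1+O_r(1/Q)\big).
$$

**The second component.** Following [18], divide the nonzero elements of $\mathbb F_{Q_0}$ into sets $A_0$ and $A_1$ according to the value of $\operatorname{Tr}a^{4r+3}$. Let the $h_j''$ be independent copies of $V_{2r+1}(a)+V_{2r+1}(a')$, where $a\in A_0$ and $a'\in A_1$ are independent and uniform.

A sum of $2r+1$ copies contains $4r+2$ terms, an odd number of which come from $A_0$. Some term survives the cancellation of repeated terms. The BCH bound then shows that the sum is nonzero.

The indicators of $A_0$ and $A_1$ are $(1\pm(-1)^{\operatorname{Tr}a^{4r+3}})/2$. By the character-sum bound, each set has $Q_0/2+O_r(\sqrt{Q_0})$ elements. For the same reason, each nontrivial character, evaluated at $V_{2r+1}(a)$, has mean $O_r(Q_0^{-1/2})$ on each set. Its mean at $h_j''$ is therefore $O_r(1/Q_0)$. For all $w\ge2r+2$, Fourier inversion gives

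$$
\mathbb P\Big(\sum_{j\in U}h_j''=0\Big)\le Q_0^{-2r-1}\big(1+O_r(1/Q_0)\big).
$$

Multiplying the two probabilities proves Eq. (A1) for large $Q_0$.

### 2. Sign vectors

Take independent uniform signs $\eta_j$, independent of the $h_j$. For each of the $n_1$ characters $\chi$, define

$$
\xi^\chi=(\eta_j\,\chi(h_j))_{j\le J}.
$$

Each $\xi^\chi$ is uniform on $\{\pm1\}^J$. The average over $\chi$ of the Walsh monomial $\prod_{j\in U}\xi_j^\chi$ equals

$$
\Big(\prod_{j\in U}\eta_j\Big)\,\mathbf 1\Big[\sum_{j\in U}h_j=0\Big].
$$

These averages are orthogonal for different $U$, and Eq. (A1) bounds their second moments.

### 3. Gaussian vectors

Let $J=md'$, and assign $m$ signs to each coordinate. Couple their normalized sum $S_m$ to a standard Gaussian $Z$ by the randomized quantile transform. Use fresh auxiliary randomness for each coordinate and each $\chi$. This defines $n_1$ standard Gaussian vectors.

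Decompose $F$ into $\mathbb E[F\mid\xi]$ and a remainder. Given all the signs, the remainders for different $\chi$ are independent and centered. Expanding $\mathbb E[F\mid\xi]$ in Walsh monomials therefore gives

$$
\mathbb E\Big\|\frac1{n_1}\sum_iF(Z_i)-\mathbb EF\Big\|^2\le\frac{1+\epsilon}{n_1}\,\mathbb E\|F-\tilde F(\xi)\|^2 \tag{A2}
$$

for every Walsh polynomial $\tilde F$ of degree at most $2r+1$. Taking $\tilde F=0$ proves the first assertion.

Now let $F$ be a polynomial of degree at most $2r+1$. Expand it in products of orthonormal Hermite polynomials $\psi_j$. Define $\tilde F$ by replacing each factor $\psi_j(Z)$, for $j\ge1$, with $\psi_j(S_m)-\mathbb E\psi_j(S_m)$.

The central limit theorem and the uniform moment bounds on $S_m$ imply that $S_m-Z\to0$ in every $L^p$ with $p<\infty$. Each Hermite product thus changes by at most $\epsilon_m$ in $L^2$, where $\epsilon_m\to0$ independently of $d'$.

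All factors are centered, so the changes are orthogonal for multi-indices with different supports. Each support carries at most $2^{2r+1}$ multi-indices. Consequently,

$$
\mathbb E\|F-\tilde F\|^2\le2^{2r+1}\epsilon_m^2\,\mathbb E\|F\|^2.
$$

Choose $m$ large in terms of $r$ and $\epsilon$, and apply Eq. (A2). ∎

## Appendix B: Proof of Lemma 2

We may assume that $\sigma^2>0$. Indeed, $G$ increases with $\sigma^2$, and $v_k\le\lambda_k$ is continuous as $\sigma^2\downarrow0$ by Eq. (4). For each $d$, a small enough positive regulator therefore preserves the strict hypothesis. No constant below depends on the regulator.

We use Tropp's matrix Chernoff inequality [22, Lemmas 3.4 and 5.8]. For independent random matrices $0\preceq X_a\preceq I$ and any real $t$,

$$
\mathbb E\operatorname{tr}e^{t\sum_aX_a}\le\operatorname{tr}\exp\Big((e^t-1)\sum_a\mathbb EX_a\Big). \tag{B1}
$$

Since $K$ has no gaps, its reproducing kernel Hilbert space splits as $V\oplus\mathcal H_>$. Here $V=\bigoplus_{k\in\mathcal L}H_k$, and $\mathcal H_>$ contains only degrees above $r$. For a dataset $D$, put

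$$
Q_D(u)=\|u\|_K^2+\sigma^{-2}\sum_{x\in D}u(x)^2.
$$

This is the posterior precision form, so

$$
\langle f,Gf\rangle=\sup_u\frac{\langle f,u\rangle^2}{Q_D(u)},\qquad \|G\|=\sup_u\frac{\|u\|^2}{Q_D(u)}. \tag{B2}
$$

**High degrees.** Let $\Pi_a$ be the orthogonal projection in $\mathcal H_>$ onto the span of the evaluation representers of $D_a$. Its mean commutes with rotations, so it is scalar on each harmonic space. Since $\operatorname{tr}\Pi_a\le n$,

$$
\Big\|\sum_a\mathbb E\Pi_a\Big\|\le\varrho:=\frac N{\deg(r+1)}=O(d^{-\delta}),\qquad \operatorname{tr}\sum_a\mathbb E\Pi_a\le N.
$$

Compress to finitely many degrees and apply Eq. (B1) with $e^t=1+1/\varrho$. After subtracting $\operatorname{tr}I$ from both sides, the right side is at most $2N/\varrho$. Use Markov's inequality, and then remove the compression. For $A\ge1$ this gives

$$
\mathbb P\Big(\Big\|\sum_a\Pi_a\Big\|>A\Big)\le2N\varrho^{A-1}.
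$$

For $A=2+(r+1)/\delta$, this probability tends to zero.

**Low degrees.** Let $G_a$ be the compression to $V$ of the posterior covariance for $D_a$. By invariance, $\mathbb EG_a$ equals $\mathbb Ev_k(D_a)$ on $H_k$, so $\mathbb EG_a\preceq(c/n)I$.

Put $X_a=(I+nG_a/c)^{-1}$. Operator convexity of the inverse gives $\mathbb EX_a\succeq I/2$. By Eq. (B1) with $t=-1$,

$$
\sum_aX_a\succeq\frac M4\,I,
$$

except with probability at most $\dim(V)\,e^{-M/16}\to0$.

**Combining the bounds.** Suppose that both events hold, and let $D$ be the union. Write $u=p+h$ with $p\in V$ and $h\in\mathcal H_>$. The function $p+\Pi_ah$ agrees with $u$ on $D_a$.

Apply Eq. (B2) for $D_a$, with $f=(G_a+cI/n)^{-1}p$. This gives

$$
Q_{D_a}(p+\Pi_ah)\ge\frac nc\,\langle p,X_ap\rangle.
$$

Summing over $a$,

$$
M\|p\|_K^2+A\,Q_D(u)\ge\frac{Mn}{4c}\,\|p\|^2\ge\frac N{8c}\,\|p\|^2.
$$

Now $M\|p\|_K^2=O(Md^r)\|p\|^2=o(N)\|p\|^2$. Hence $\|p\|^2\le9cA\,Q_D(u)/N$ for large $d$. Also,

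$$
\|h\|^2\le\frac{K(1)}{\deg(r+1)}\,\|h\|_K^2=o(1/N)\,Q_D(u).
$$

Equation (B2) gives $\|G\|\le10cA/N$ for large $d$. ∎

## References

1. A. Jacot, F. Gabriel and C. Hongler, *Neural tangent kernel: Convergence and generalization in neural networks*, NeurIPS (2018).
2. O. Cohen, O. Malka and Z. Ringel, *Learning curves for deep neural networks: A field theory perspective*, arXiv:1906.05301.
3. B. Ghorbani, S. Mei, T. Misiakiewicz and A. Montanari, *Linearized two-layers neural networks in high dimension*, Ann. Statist. 49 (2021).
4. L. Xiao, H. Hu, T. Misiakiewicz, Y. M. Lu and J. Pennington, *Precise learning curves and higher-order scaling limits for dot product kernel regression*, arXiv:2205.14846.
5. T. Misiakiewicz and B. Saeed, *A non-asymptotic theory of kernel ridge regression*, arXiv:2403.08938.
6. J. N. Howard, R. Jefferson, A. Maiti and Z. Ringel, *Wilsonian renormalization of neural network Gaussian processes*, arXiv:2405.06008.
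7. C. A. Micchelli and G. Wahba, *Design problems for optimal surface interpolation*, in Approximation Theory and Applications (1981).
8. J. S. Brauchart, E. B. Saff, I. H. Sloan and R. S. Womersley, *QMC designs*, arXiv:1208.3267.
9. J. Vybíral, *A variant of Schur's product theorem and its applications*, Adv. Math. 368 (2020).
10. A. Khare, *Sharp nonzero lower bounds for the Schur product theorem*, arXiv:1910.03537.
11. A. Hinrichs, D. Krieg, E. Novak and J. Vybíral, *Lower bounds for integration and recovery in $L_2$*, arXiv:2108.11853; D. Krieg and J. Vybíral, *New lower bounds for the integration of periodic functions*, arXiv:2302.02639.
12. B. S. Tsirelson, *Quantum analogues of the Bell inequalities*, J. Soviet Math. 36 (1987).
13. P. Delsarte, J. M. Goethals and J. J. Seidel, *Spherical codes and designs*, Geom. Dedicata 6 (1977).
14. G. Kuperberg, *Numerical cubature using error-correcting codes*, SIAM J. Numer. Anal. 44 (2006).
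15. T. Dillon, *Fixed-strength spherical designs*, arXiv:2502.06002.
16. A. B. Owen, *Orthogonal arrays for computer experiments, integration and visualization*, Statist. Sinica 2 (1992).
17. N. Alon, L. Babai and A. Itai, *A fast and simple randomized parallel algorithm for the maximal independent set problem*, J. Algorithms 7 (1986).
18. N. Alon, *Explicit Ramsey graphs and orthonormal labelings*, Electron. J. Combin. 1 (1994); N. Alon and N. Kahale, *Approximating the independence number via the $\vartheta$-function*, Math. Program. 80 (1998).
19. J. B. Simon, M. Dickens, D. Karkada and M. R. DeWeese, *The eigenlearning framework*, Trans. Mach. Learn. Res. (2023).
20. P. Flajolet and R. Sedgewick, *Analytic Combinatorics* (2009).
21. F. J. MacWilliams and N. J. A. Sloane, *The Theory of Error-Correcting Codes* (1977).
22. J. A. Tropp, *User-friendly tail bounds for sums of random matrices*, Found. Comput. Math. 12 (2012).
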